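# A short convergence proof for Korpelevich's method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Iusem–Nasri convergence theorem for Korpelevich's method in reflexive Banach spaces. The variational inequality is assumed to have a solution, and its operator to be monotone and uniformly continuous on bounded subsets of the feasible set. The derivative of the Bregman function is a bijection which, together with its inverse, is uniformly continuous on bounded sets. The iterates are then bounded and their weak cluster points are solutions. They converge weakly if the solution is unique or an Opial-type condition holds. The proof uses neither total convexity nor the usual analysis of subsequences of stepsizes.

**Keywords:** Armijo search, Bregman distance, extragradient method, monotone operator.

**AMS Classification:** 47J20, 49J40, 65K15.

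## 1 Introduction

Let $B$ be a real reflexive Banach space with dual $B^*$. We write $\|\cdot\|$ and $\|\cdot\|_*$ for their norms and $\langle\cdot,\cdot\rangle$ for the pairing between them. Given a nonempty closed convex set $C\subset B$ and an operator $T:C\to B^*$, the variational inequality problem VIP$(T,C)$ asks for a point $x^*\in C$ with

$$\langle T(x^*),z-x^*\rangle\ge 0\quad\forall z\in C.$$

Its solutions form the set $S(T,C)$.

For a monotone Lipschitz operator on $\mathbb R^n$, the problem can be solved by Korpelevich's extragradient method [8]. Konnov [7] and Iusem and Svaiter [6] analyzed variants that do not require Lipschitz continuity. In these, an Armijo-type search along a segment finds a hyperplane separating the current iterate from the solutions. Iusem and Nasri [5] carried this scheme to Banach spaces, using the Bregman projections of an auxiliary function $g$. We recall their conditions H1–H6 on $g$ in Section 2 and their algorithm in Section 3. Their main result is the following.

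**Theorem 1.1** ([5, Theorem 4.8]). *Suppose that $T$ is monotone and uniformly continuous on bounded subsets of $C$, that $S(T,C)\neq\emptyset$, and that $g$ satisfies* H1–H5. *Then the algorithm either stops at a solution or generates an infinite sequence $\{x^k\}$ with these properties:*

*i) $\liminf_{k\to\infty}\langle T(z),z-x^k\rangle\ge0$ for every $z\in C$.*

*ii) The set of weak cluster points of $\{x^k\}$ is a nonempty subset of $S(T,C)$.*

*iii) If $S(T,C)$ is a singleton or* H6 *holds, then $\{x^k\}$ converges weakly to a solution.*

The hypothesis $S(T,C)\ne\emptyset$ is announced in Section 2 of [5] and left implicit in the theorem there. It cannot be omitted, since (ii) implies it.

The proof in [5] rests on imported results about totally convex functions and Bregman projections. Its central part (Propositions 4.5 and 4.6 and Corollary 4.7 there) treats separately the subsequences along which the stepsizes stay away from zero and those along which they vanish. The latter are handled by contradiction, using the last rejected trial point. The same division occurs in later work on related methods; see, e.g., the proof of [2, Theorem 3.6]. A later projection method in Banach spaces is studied in [12].

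We replace these parts of the argument by two elementary inequalities.

The first, (4), bounds the norm by the Bregman distance and takes a few lines to prove. It gives the existence of projections, the boundedness of the search segments, and the passage from Bregman convergence to norm convergence. Total convexity is never needed, and H1 and H2 need not be assumed, because they follow from H3–H5.

The second, (14), comes from comparing every accepted stepsize with one *fixed* trial value $t$. It has the form

$$\text{residual at iteration }k\ \le\ \frac{\varepsilon_k}{t}+\eta(t),$$

where $\varepsilon_k\to0$ as $k\to\infty$ and $\eta(t)\to0$ as $t\to0$. Since it holds for all $k$ and all trial values $t$, the whole sequence of residuals tends to zero, however the stepsizes behave.

Both inequalities have classical antecedents. The first is a form of the duality between uniform smoothness and uniform convexity [1, 11]. The second expresses a principle familiar from smooth minimization [10], that an Armijo search makes uniform progress away from stationarity. Our contribution is to use them to shorten the proof. We keep the Fejér monotonicity argument of [5, 6] and the concluding arguments of [5], which go back to Minty [9] and to the Opial-type condition H6 of [4]. These steps are also proved below, so that only textbook functional analysis is assumed.

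Section 2 contains the facts about $g$ that we need, Section 3 describes the algorithm, and Section 4 proves the theorem.

## 2 Preliminaries

The operator $T$ is *monotone* if $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y\in C$. We call $u\in C$ a *Minty point* if $\langle T(y),y-u\rangle\ge0$ for all $y\in C$. When $T$ is monotone, every solution $u$ is a Minty point, since $\langle T(y),y-u\rangle\ge\langle T(u),y-u\rangle\ge0$. By a weak cluster point of a sequence we mean the weak limit of a subsequence.

Throughout, $g:B\to\mathbb R$ is strictly convex, lower semicontinuous and Gâteaux differentiable, as in [5]. Its *Bregman distance* is

$$D(a,x)=g(a)-g(x)-\langle g'(x),a-x\rangle .$$

It is nonnegative and vanishes only for $a=x$. Expanding the definition gives the three-point identity [3]

$$D(a,x)=D(a,v)+D(v,x)+\langle g'(v)-g'(x),a-v\rangle. \tag{1}$$

Dropping two nonnegative terms, or setting $a=x$, we obtain respectively

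$$\langle g'(v)-g'(x),a-v\rangle\le D(a,x), \tag{2}$$

$$\langle g'(x)-g'(v),x-v\rangle=D(x,v)+D(v,x). \tag{3}$$

By (3), $g'$ is injective. The conditions on $g$ considered in [5] are these.

**H1:** For each $u\in B$, the function $D(u,\cdot)$ has bounded sublevel sets.

**H2:** $\inf\{D(a,x):x\in E,\ \|a-x\|=r\}>0$ for each bounded $E\subset B$ and each $r>0$.

**H3:** $g'$ is uniformly continuous on bounded sets.

**H4:** $g'(B)=B^*$.

**H5:** $(g')^{-1}$ is uniformly continuous on bounded sets.

**H6:** Whenever two sequences $\{a^k\},\{b^k\}\subset C$ have distinct weak limits $a$ and $b$,

$$\liminf_{k\to\infty}|\langle g'(a^k)-g'(b^k),a-b\rangle|>0 .$$

The following standard fact will be applied to $T$, $g'$ and $(g')^{-1}$.

**Lemma 2.1.** *Let $F$ map a convex subset of a normed space into a normed space. If $F$ is uniformly continuous on bounded sets, then it is bounded on bounded sets.*

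*Proof.* It suffices to consider a bounded convex subset $E$ of the domain. Choose $n$ so that $\|F(a)-F(b)\|\le1$ whenever $a,b\in E$ and $\|a-b\|\le(\operatorname{diam}E)/n$. Cutting any segment of $E$ into $n$ equal parts shows that $\operatorname{diam}F(E)\le n$. □

**Proposition 2.2.** *Suppose that $g$ satisfies* H3–H5.

*i) For each nonempty bounded $E\subset B$ there is a function $\rho:(0,\infty)\to[0,\infty)$, with $\rho(s)\to0$ as $s\to0$, such that*

$$\|a-x\|\le\frac{D(a,x)}{s}+\rho(s)\qquad\forall\, a\in B,\ x\in E,\ s>0. \tag{4}$$

*ii) If $\{x^k\}$ is bounded and $D(a^k,x^k)\to0$, then $\|a^k-x^k\|\to0$.*

*iii) For each $u\in B$, the sublevel sets of $D(u,\cdot)$ are bounded.*

*Proof.* i) Put

$$\rho(s)=\sup\{\|v-x\| : x\in E,\ v\in B,\ \|g'(v)-g'(x)\|_*\le s\}.$$

By Lemma 2.1, $g'(E)$ is bounded and $\rho(s)$ is finite. By H5, $\rho(s)\to0$ as $s\to0$. Given $a$, $x$ and $s$, choose $\xi\in B^*$ with $\|\xi\|_*\le1$ and $\langle\xi,a-x\rangle=\|a-x\|$. By H4 there is a $v$ with $g'(v)=g'(x)+s\xi$. Then (2) gives

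$$\|a-x\|=\langle\xi,a-v\rangle+\langle\xi,v-x\rangle\le\frac{D(a,x)}{s}+\rho(s).$$

ii) Apply (4) with $E=\{x^k:k\ge0\}$. Let $k\to\infty$ and then $s\to0$.

iii) Take $a=u$ and $v=u+h$ in (2) to get $\langle g'(x),h\rangle\le D(u,x)+\langle g'(u+h),h\rangle$. Hence

$$\|g'(x)\|_*\le D(u,x)+\sup_{\|h\|\le1}\|g'(u+h)\|_* .$$

The claim follows because $g'$ and $(g')^{-1}$ are bounded on bounded sets. □

Item (iii) is H1, and H2 follows from (4) on choosing $s$ with $\rho(s)<r$. Thus H3–H5 are equivalent to H1–H5.

**Proposition 2.3.** *Suppose that $g$ satisfies* H3–H5. *Let $K\subset B$ be nonempty, closed and convex, and let $x\in B$. Then $D(\cdot,x)$ has a unique minimizer $\bar x=\Pi_K(x)$ on $K$, called the Bregman projection of $x$. For every $a\in K$,*

$$\langle g'(\bar x)-g'(x),a-\bar x\rangle\ge0\qquad\text{and}\qquad D(a,\bar x)\le D(a,x). \tag{5}$$

*Proof.* The function $D(\cdot,x)$ is strictly convex and lower semicontinuous, and it is coercive by (4) with $E=\{x\}$ and $s=1$. As $B$ is reflexive, it has a unique minimizer on $K$. The first inequality in (5) is the first-order optimality condition. The second follows from the first and (1). □

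## 3 Statement of the algorithm

Fix $\delta\in(0,1)$, numbers $0<\hat\beta\le\tilde\beta$, and a sequence $\{\beta_k\}\subset[\hat\beta,\tilde\beta]$. We refer to $1,\frac12,\frac14,\dots$ as the *trial values*. Apart from notation, the following is the algorithm of [5].

**1. Initialization.** Choose $x^0\in C$.

**2. Iterative step.** Given $x^k$, compute

$$z^k=(g')^{-1}\big[g'(x^k)-\beta_kT(x^k)\big],\qquad p^k=\Pi_C(z^k),\qquad d_k=D(p^k,x^k). \tag{6}$$

Stop if $p^k=x^k$. Otherwise write $y^k(t)=x^k+t(p^k-x^k)$, and let $\alpha_k$ be the largest trial value $t$ for which

$$\beta_k\langle T(y^k(t)),x^k-p^k\rangle\ge\delta d_k. \tag{7}$$

Set $y^k=y^k(\alpha_k)$ and

$$H_k=\{y\in B:\langle T(y^k),y-y^k\rangle=0\},\qquad w^k=\Pi_{H_k}(x^k),\qquad x^{k+1}=\Pi_C(w^k). \tag{8}$$

The points $x^k$, $p^k$ and $y^k(t)$, $0\le t\le1$, all lie in $C$. The number $d_k$ is the residual mentioned in the introduction.

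## 4 Convergence analysis

In this section $T$ is uniformly continuous on bounded subsets of $C$, and $g$ satisfies H3–H5. Monotonicity is needed only in Theorem 4.4.

Applied to $p^k=\Pi_C(z^k)$, the first inequality in (5) reads

$$\beta_k\langle T(x^k),z-p^k\rangle\ge\langle g'(x^k)-g'(p^k),z-p^k\rangle\qquad\forall z\in C. \tag{9}$$

Taking $z=x^k$ and using (3), we get

$$d_k\le\beta_k\langle T(x^k),x^k-p^k\rangle. \tag{10}$$

We first show that both outcomes of the test (7) give an upper bound for $d_k$.

**Proposition 4.1.** *If the algorithm stops at iteration $k$, then $x^k\in S(T,C)$. Otherwise the iteration is well defined, every trial value $t$ that fails* (7) *satisfies*

$$(1-\delta)d_k\le\beta_k\langle T(x^k)-T(y^k(t)),x^k-p^k\rangle, \tag{11}$$

*and the accepted value satisfies*

$$0<\delta\alpha_kd_k\le\beta_k\langle T(y^k),x^k-w^k\rangle. \tag{12}$$

*Proof.* If $p^k=x^k$, then (9) says that $x^k$ is a solution. Otherwise $d_k>0$. Subtracting the failed test (7) from (10) gives (11). The right side of (11) tends to zero with $t$, so all sufficiently small trial values pass the test, and $\alpha_k$ exists. The projections in (8) exist by Proposition 2.3. Since $w^k\in H_k$,

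$$\langle T(y^k),x^k-w^k\rangle=\langle T(y^k),x^k-y^k\rangle=\alpha_k\langle T(y^k),x^k-p^k\rangle,$$

and (12) follows from (7). □

In the next two propositions we assume that the algorithm does not stop.

**Proposition 4.2.** *Every Minty point $u$ satisfies*

$$D(u,x^{k+1})\le D(u,w^k)\le D(u,x^k)-D(w^k,x^k)\qquad\forall k. \tag{13}$$

*Proof.* The first inequality is an instance of (5). For the second, apply (5) with $K=H_k$ and $a=w^k\pm h$, where $h\in\ker T(y^k)$. This shows that $g'(x^k)-g'(w^k)$ vanishes on $\ker T(y^k)$, so

$$g'(x^k)-g'(w^k)=\lambda T(y^k)$$

for some $\lambda\in\mathbb R$. Pairing with $x^k-w^k$ and using (3) and (12), we find $\lambda\ge0$. As $w^k\in H_k$,

$$\langle g'(w^k)-g'(x^k),u-w^k\rangle=\lambda\langle T(y^k),y^k-u\rangle\ge0 .$$

Now apply (1) with $a=u$, $v=w^k$ and $x=x^k$. □

**Proposition 4.3.** *If a Minty point exists, then $\{x^k\}$ is bounded and $\|x^k-p^k\|\to0$.*

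*Proof.* By (13) and Proposition 2.2(iii), $\{x^k\}$ is bounded. Summing (13) gives $\sum_kD(w^k,x^k)<\infty$, so $\|x^k-w^k\|\to0$ by Proposition 2.2(ii).

By Lemma 2.1 there is an $M>0$ with $\tilde\beta\|T(x^k)\|_*\le M$ for all $k$. Then $d_k\le M\|x^k-p^k\|$ by (10). Inequality (4), with $E=\{x^k:k\ge0\}$ and $s=2M$, gives

$$\|x^k-p^k\|\le\tfrac12\|x^k-p^k\|+\rho(2M).$$

Thus $\|x^k-p^k\|\le R:=2\rho(2M)$, and all the segments $[x^k,p^k]$ lie in one bounded subset of $C$. On that set $T$ is bounded and uniformly continuous. Since $\|x^k-y^k(t)\|\le Rt$, it follows that

$$L:=\sup_k\|T(y^k)\|_*<\infty,\qquad \omega(t):=\sup_k\|T(x^k)-T(y^k(t))\|_*\to0\quad\text{as }t\to0 .$$

Now fix a trial value $t$. At each iteration, either $t\le\alpha_k$ and we use (12), or $t$ fails the test and we use (11). Hence, for every $k$,

$$d_k\le\frac{\tilde\beta L}{\delta t}\,\|x^k-w^k\|+\frac{\tilde\beta R}{1-\delta}\,\omega(t). \tag{14}$$

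Letting $k\to\infty$ and then $t\to0$ through the trial values, we obtain $d_k\to0$. Proposition 2.2(ii) now gives $\|x^k-p^k\|\to0$. □

We can now prove Theorem 1.1, with the redundant hypotheses H1 and H2 left out.

**Theorem 4.4.** *Suppose that $T$ is monotone and uniformly continuous on bounded subsets of $C$, that $S(T,C)\ne\emptyset$, and that $g$ satisfies* H3–H5. *Then algorithm* (6)–(8) *either stops at a solution or generates a bounded infinite sequence $\{x^k\}$ with these properties:*

*i) $\liminf_{k\to\infty}\langle T(z),z-x^k\rangle\ge0$ for every $z\in C$.*

*ii) The set of weak cluster points of $\{x^k\}$ is a nonempty subset of $S(T,C)$.*

*iii) If $S(T,C)$ is a singleton or* H6 *holds, then $\{x^k\}$ converges weakly to a solution.*

*Proof.* Finite termination is covered by Proposition 4.1. Otherwise Propositions 4.2 and 4.3 apply, because every solution is a Minty point.

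i) Fix $z\in C$. Writing $z-x^k=(z-p^k)+(p^k-x^k)$ and using (9), we get

$$\langle T(x^k),z-x^k\rangle\ge-\frac1{\hat\beta}\|g'(x^k)-g'(p^k)\|_*\,\|z-p^k\|-\|T(x^k)\|_*\,\|x^k-p^k\|. \tag{15}$$

The right side tends to zero by Proposition 4.3, H3 and Lemma 2.1. By monotonicity, the left side is at most $\langle T(z),z-x^k\rangle$.

ii) Weak cluster points exist because $\{x^k\}$ is bounded and $B$ is reflexive. Let $\bar x$ be one of them. It lies in the weakly closed set $C$, and (i) gives $\langle T(z),z-\bar x\rangle\ge0$ for all $z\in C$. For $v\in C$ and $0<t\le1$, the choice $z=\bar x+t(v-\bar x)$ yields

$$\langle T(\bar x+t(v-\bar x)),v-\bar x\rangle\ge0 .$$

Letting $t\to0$ shows that $\bar x\in S(T,C)$.

iii) A bounded sequence in $B$ with only one weak cluster point converges weakly to it. In view of (ii), this settles the case of a unique solution. Suppose that H6 holds, and let $x^{i_k}\rightharpoonup a$ and $x^{j_k}\rightharpoonup b$ be weakly convergent subsequences. By (ii) and (13), the sequences $\{D(a,x^k)\}$ and $\{D(b,x^k)\}$ are nonincreasing, and so they converge. Therefore

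$$\langle g'(x^k),a-b\rangle=g(a)-g(b)+D(b,x^k)-D(a,x^k)$$

converges as well. Hence $\langle g'(x^{i_k})-g'(x^{j_k}),a-b\rangle\to0$, and H6 forces $a=b$. □

**Remark 4.5.** Neither Proposition 4.3 nor (15) uses monotonicity. Under the standing assumptions of this section, the existence of one Minty point therefore gives $\liminf_k\langle T(x^k),z-x^k\rangle\ge0$ for all $z\in C$ whenever the algorithm does not stop. This recovers the nonmonotone result [5, Corollary 4.7] as well.
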